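# The Capacitated Arc Routing Problem: The Complexity of Recognizing Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belenguer and Benavent gave simple conditions under which six classes of edge cutset inequalities induce facets of the Capacitated Arc Routing Problem (CARP) polyhedron with unit demands. For general demands, they reduced the question for four of these classes to a comparison of two dimensions. We show that this comparison has essentially no simpler substitute. For each of the six classes, facet recognition is strongly $\Theta_2^p$-complete when the number $K$ of vehicles is part of the input. Unless the polynomial hierarchy collapses, it is therefore harder than facet recognition for the traveling salesman and knapsack polytopes, and no fixed number of bin packing tests can decide it.

For every fixed $\varepsilon>0$, the result holds on ladder graphs whose demands lie within a factor $1+\varepsilon$ of each other and whose average unused capacity per vehicle is at least $1-\varepsilon$ times the largest demand. This threshold is sharp: with $1$ in place of $1-\varepsilon$, the problem for valid inequalities belongs to NP. For demands encoded in binary, we also prove completeness with two vehicles, both for connectivity constraints and for facets of the generalized assignment polytope.

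**Keywords:** arc routing, facets, generalized assignment, computational complexity

## 1. Introduction

A polyhedral study of a routing problem usually lists classes of valid inequalities, each with a few conditions that determine when it induces a facet. With vehicle capacities, such conditions are often known only for equal demands or for a relaxation of the polyhedron. Cornuéjols and Harche [5] discuss this difficulty for node routing, and Gottlieb and Rao [8] study the Generalized Assignment Problem (GAP) through a monotone relaxation.

An instance of the CARP has a connected undirected graph $G=(V,E)$ with depot $1$, a set $R\subseteq E$ of required edges with positive integer demands $d_e$, and $K$ vehicles of capacity $Q$. Every required edge must be serviced by one vehicle, which follows a closed walk through the depot. Edge costs play no role here.

The closest earlier work is that of Belenguer and Benavent [1], who introduced the polyhedron $P_{\rm CARP}$ and related it to the polytope $P_{\rm GAP}$ of feasible assignments of edges to vehicles. Their Theorem 4.4 concerns inequalities on one minimal cutset and one vehicle. Apart from a degenerate case, such an inequality induces a facet exactly when the projection of its face has the dimension of $P_{\rm GAP}$. They note that this dimension is NP-hard to compute, since feasibility is a bin packing problem. For unit demands, their Theorems 4.5–4.10 give at most three numerical conditions for each of six classes. They suggest informally that these results should persist for roughly uniform demands.

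NP-hardness alone leaves room for a general theory of the same form, in which each numerical condition becomes a statement that some set of edges does or does not fit into some number of vehicles. Known results on other polyhedra also leave this room. Papadimitriou and Yannakakis [12] introduced the class $D^p$, consisting of intersections of an NP language and a coNP language, to describe facet recognition. The problem is $D^p$-complete for the clique polytope [12], the traveling salesman polytope (Papadimitriou and Wolfe [11]) and the knapsack polytope (Chen and Zhu [4]).

We show that facet recognition for the CARP is instead complete for the larger class $\Theta_2^p$. This holds for each of the six classes separately, with nearly equal demands and with a feasible solution supplied. It rules out a general theory of the above form unless the polynomial hierarchy collapses. We know of no earlier $\Theta_2^p$-completeness result for facets of a routing or assignment polyhedron.

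Section 2 presents the inequalities, a facet criterion and the upper bound on the complexity. Section 3 constructs the assignment instances used in the reduction. Section 4 proves the main result, Theorem 4.1, and a version for two vehicles. Section 5 shows that the hardness disappears with slightly more capacity, or with a fixed fleet and small numbers.

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with one round of parallel queries to an NP oracle; see [3] for equivalent definitions. It is closed under complement. Completeness refers to polynomial many-one reductions, and it is *strong* if all numbers produced are polynomially bounded. We write $a(B)=\sum_{e\in B}a_e$ and $D_T=d(R)$. The extreme demands of required edges are $d_{\min}$ and $d_{\max}$. An *implicit equation* of a set is a linear equation satisfied by all its points.

## 2. Edge cutset inequalities for the CARP

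Let $I=\{1,\dots,K\}$. The binary variable $x_{ep}$ indicates that vehicle $p$ services $e\in R$. The nonnegative integer $y_{ep}$ counts its traversals of $e\in E$ without service.

A *feasible partition* is an ordered partition $(B_1,\dots,B_K)$ of $R$ into possibly empty sets, called *bins*, with $d(B_p)\le Q$. The convex hull of their incidence vectors $x$ is $P_{\rm GAP}$. The least demand of a bin in any feasible partition is $Q_{\min}$.

An *extended $K$-route* is a vector $(x,y)$ in which $x$ represents a feasible partition, and the traversals of each vehicle form an even multigraph connecting its serviced edges to the depot. The convex hull of these vectors is $P_{\rm CARP}$. When nonempty, it has the same implicit equations as $P_{\rm GAP}$ [1, Theorem 3.1(c)].

For $S\subseteq V-\{1\}$, we call the required edges in $E_R(S)$, $\delta_R(S)$ and $E_R(V-S)$ *inner*, *crossing* and *outer*, according as they have two, one or no ends in $S$. The cutset $\delta(S)$ is *minimal* if both sides induce connected graphs. Let $K(S)=\lceil d(E_R(S)\cup\delta_R(S))/Q\rceil$. The six classes are:

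$$x_p(\delta_R(S))+y_p(\delta(S))\ge 2x_{fp},\qquad f\in E_R(S), \tag{1}$$

$$x_p(\delta_R(S)-H)+y_p(\delta(S))\ge x_p(H)-|H|+1,\qquad H\subseteq\delta_R(S),\ |H|\text{ odd}, \tag{2}$$

$$x_p(\delta_R(S))+y_p(\delta(S))\ge 2,\qquad d(E_R(V-S))<Q_{\min}, \tag{3}$$

$$x_p(\delta_R(S))+y_p(\delta(S))\ge \frac2Q\sum_{e\in E_R(S)\cup\delta_R(S)}d_ex_{ep}, \tag{4}$$

$$\sum_{q\in I}y_q(\delta(S))\ge 2K(S)-|\delta_R(S)|, \tag{5}$$

$$\sum_{q\in I}y_q(\delta(S))\ge 1,\qquad |\delta_R(S)|\text{ odd}. \tag{6}$$

They are shown to be valid in [1], where they are numbered (4), (7), (10), (11), (14) and (15), the fourth being taken with the demands as coefficients. Inequalities (1) are the *connectivity constraints*. All six have the form

$$ax+\sum_{q\in J}y_q(\delta(S))\ge a_0, \tag{7}$$

with either $J=\{p\}$, or $J=I$ and $a=0$.

For a bin $B$, define

$$\eta(B)=\begin{cases}1&\text{if $B$ has an odd number of crossing edges},\\ 2&\text{if $B$ has an inner edge but no crossing edge},\\ 0&\text{otherwise.}\end{cases}$$

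Parity and connectivity imply $y_q(\delta(S))\ge\eta(B_q)$. If $\delta(S)$ is minimal, equality is attainable, because parity and connectivity can be repaired within each side.

A feasible partition is *tight* if

$$ax+\sum_{q\in J}\eta(B_q)=a_0. \tag{8}$$

Let $T$ be the set of vectors $(x,(\eta(B_q))_{q\in J})$ of tight partitions. The next result extends [1, Theorem 4.4] to $J=I$ by the same exchange argument.

**Theorem 2.1.** *Consider one of* (1)–(6), *with $\delta(S)$ minimal. Suppose that some tight partition has $\eta(B_q)>0$ for some $q\in J$. The inequality induces a facet of $P_{\rm CARP}$ if and only if every implicit equation of $T$ is a linear combination of* (8) *and implicit equations of $P_{\rm GAP}$.*

**Proof:** The extended $K$-routes on the induced face $F$ are those whose partition is tight and which satisfy $y_q(\delta(S))=\eta(B_q)$ for all $q\in J$. The face is nonempty and proper.

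Consider an implicit equation of $F$. Adding $2$ to $y_{eq}$ keeps a point in $F$ whenever $(e,q)\notin\delta(S)\times J$, so these variables have coefficient zero.

For each $q\in J$, some extended $K$-route in $F$ has $y_{eq}>0$ for an edge $e\in\delta(S)$. If $J=I$, this follows by permuting vehicles. Given another $e'\in\delta(S)$, replace one such traversal of $e$ by a path between its ends that meets $\delta(S)$ only in $e'$. The new point lies in $F$, so $y_{eq}$ and $y_{e'q}$ have equal coefficients.

Thus the implicit equations of $F$ are exactly those of $T$, with $y_q(\delta(S))$ in place of $\eta(B_q)$. The result follows. □

**Theorem 2.2.** *Deciding whether a given rational inequality induces a facet of $P_{\rm CARP}$, or of $P_{\rm GAP}$, belongs to $\Theta_2^p$.*

**Proof:** Subtracting $2$ from a coordinate $y_{ep}\ge3$ preserves an extended $K$-route, as does adding $2$ to any coordinate of $y$. Hence, if $P_{\rm CARP}\ne\emptyset$, the inequality $ax+by\ge a_0$ is valid exactly when $b\ge0$ and no extended $K$-route with $y\le2$ violates it. For the same reason, the affine hull of any face is spanned by its extended $K$-routes with $y\le4$.

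We ask in parallel whether a violating route with $y\le2$ exists and, for each $j\le(|R|+|E|)K+1$:

- whether there are $j$ affinely independent extended $K$-routes with $y\le4$;
- whether there are $j$ such routes satisfying $ax+by=a_0$.

These NP queries determine emptiness, validity and both dimensions. The proof for $P_{\rm GAP}$ is the same, without $y$. □

## 3. A family of generalized assignment polytopes

An instance of Exact Cover by 3-Sets is *solvable* if some of its triples partition its nonempty ground set. This problem is NP-complete even if every element lies in at most three triples [7], which we assume throughout. We start from the following problem.

**IMPLICATIONS.** Given pairs $(U_1,U'_1),\dots,(U_k,U'_k)$ of exact cover instances, is $U'_i$ solvable for every $i$ for which $U_i$ is solvable?

Wagner [13] proved the following for every NP-complete language. Given a list of $2k$ instances in which all positive instances precede all negative ones, it is $\Theta_2^p$-hard to decide the parity of the number of positive ones. That number is even exactly when, for each $i$, instance $2i$ is positive whenever instance $2i-1$ is. Therefore IMPLICATIONS is $\Theta_2^p$-hard.

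We encode its input first in a network and then in demands. The network uses all-or-nothing flows, a known source of hard problems (see [2]). The demands use the positional encoding familiar from the partition reductions in [7].

**The network.** In a digraph with arc weights $w_e$, a *circulation* will mean a set of *used* arcs whose entering and leaving weights agree at every node. Let $W$ be four more than the size of the largest ground set.

The *block* of an instance with ground set $\{1,\dots,m\}$ contains a directed path
$$s,v_1,\dots,v_m,v'_m,\dots,v'_1,t$$
with successive weights $W,W-1,\dots,W-m,\dots,W-1,W$. For each triple, add two nodes $u,u'$, an arc $(u,u')$ of weight $3$, and unit arcs $(v_j,u)$ and $(u',v'_j)$ for its three elements $j$.

Suppose that the internal nodes of a block are balanced. If its first arc is unused, then no arc is used, since the block is acyclic. If the first arc is used, each $v_j$ in turn receives more than three units. It must then use its next path arc and exactly one unit arc. Balance at the nodes $u$ shows that the selected triples form an exact cover. Conversely, an exact cover gives a way to carry $W$ units from $s$ to $t$.

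For each $i$, take two *terminals* $s_i,t_i$ and join them by four *channels*:

- $\alpha$, the block of $U_i$, from $s_i$ to $t_i$;
- $\beta$, the block of $U'_i$, from $s_i$ to $t_i$;
- $\gamma$, a single arc $c_i=(t_i,s_i)$ of weight $W$;
- $\zeta$, a path $t_i,z_i,s_i$ with both weights equal to $W$.

The network is the disjoint union of these $k$ components. Let $K_0$ be its number of nodes. Each node meets at most five arcs.

In a circulation, the *state* of a component is its set of used channels. It is one of
$$\emptyset,\quad\alpha\gamma,\quad\alpha\zeta,\quad\beta\gamma,\quad\beta\zeta,\quad\alpha\beta\gamma\zeta.$$
A state can occur exactly when the instances of its blocks are solvable.

**The items.** Items will later become required edges. Create one item for each node and two items $e^0,e^1$ for each arc $e$. Given a circulation, place $e^1$ at the head and $e^0$ at the tail of each used arc, and place them the other way round for each unused arc. The *core* of a node consists of its own item and the arc items placed there.

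At each terminal $s\in\{s_i,t_i\}$, we name three items:

- $a_s$, the item of its $\alpha$-arc placed at $s$ when $\alpha$ is unused;
- $a'_s$, the other item of that arc;
- $r_s$, the item of its $\zeta$-arc placed at $s$ when $\zeta$ is unused.

Put $\tau=4$ on every nonterminal node item and every $a_s$, and $\tau=0$ on the other node and arc items. A core $C$ has at most six items, and $\tau(C)\in\{0,4,8\}$.

Add as many items called *tokens* as the total value of $\tau$. Then add items called *blanks* until there are $15K_0$ items. These are the *main* items. Finally, for fixed $0<\varepsilon<1$, put $h=\lceil1/\varepsilon\rceil$ and $K_1=2hK_0$, and add $14K_1$ *ballast* items. Set $K=K_0+K_1$.

**The demands.** Identify the arcs with distinct integers $1,2,\dots$, and let $\pi(e)=(1,e,\dots,e^5)$. Let $w^+(v)$ be the total weight of the arcs leaving $v$. Assign vectors in $\mathbf Z^9$ to the main items:

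| Item | Vector |
|---|---|
| node $v$ | $\big(1,\,-w^+(v),\,-\tau(v),\,-\sum_{e\text{ at }v}\pi(e)\big)$ |
| $e^j$, $j\in\{0,1\}$ | $\big(0,\,jw_e,\,-\tau(e^j),\,\pi(e)\big)$ |
| token | $(0,0,1,\mathbf 0)$ |
| blank | $(0,0,0,\mathbf 0)$ |

Let $\Lambda$ be $40$ times the largest absolute entry. The *code* of $(g_0,\dots,g_8)$ is $\sum_jg_j\Lambda^j$. Fifteen codes sum to $1$ exactly when their vectors sum to $(1,0,0,\mathbf0)$.

Let $\Delta$ be the largest absolute code, and put $M=500h\Delta$. A main item has demand $M$ plus its code. A ballast item has demand $M+16\Delta$. The capacity is $Q=15M+1$. All these numbers are polynomially bounded.

**Theorem 3.1.** *Up to the order of the bins, the feasible partitions are exactly the following. There are $K_1$ bins of $14$ ballast items each. The other bins are the cores $C$ of a circulation, each completed to $15$ items by $\tau(C)$ tokens and by blanks. Moreover,*
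$$d_{\max}\le(1+\varepsilon)d_{\min},\qquad Q\ge D_T/K+(1-\varepsilon)d_{\max}. \tag{9}$$

**Proof:** A node $v$ is balanced exactly when the arcs whose item $e^1$ is placed at $v$ have total weight $w^+(v)$. Hence each completed core has vector sum $(1,0,0,\mathbf0)$ and demand $Q$. Fourteen ballast items have demand $14M+224\Delta\le Q$. Thus the stated partitions are feasible. The empty circulation gives one of them, and it shows that the main items have total demand $K_0Q$.

Conversely, no bin holds $16$ items, since $16(M-\Delta)>Q$. A bin containing ballast holds at most $14$, since
$$M+16\Delta+14(M-\Delta)>Q.$$
So at least $K_1$ bins contain ballast. There are $15K-K_1$ items in total, so exactly $K_1$ bins do, and these contain nothing else. Each remaining bin has $15$ main items and demand exactly $Q$. Its vector sum is therefore $(1,0,0,\mathbf0)$.

The first coordinate shows that such a bin has exactly one node item $v$. By the last six coordinates, the multiset of arcs represented in the bin and the set of arcs at $v$ have the same size, at most five, and the same first five power sums. They coincide by Newton's identities. Thus the two items of each arc lie in the bins of its two ends. Declare an arc used if $e^1$ lies at its head. The second coordinate gives balance, and the third gives the number of tokens.

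The first inequality in (9) follows from $M-\Delta\le d_{\min}$ and $d_{\max}=M+16\Delta$. For the second,
$$\frac{Q-D_T/K}{d_{\max}}\ge\frac{K_1}{K}\cdot\frac{M-224\Delta}{M+16\Delta}\ge\Big(1-\frac1{2h}\Big)\Big(1-\frac{240}{500h}\Big)\ge1-\varepsilon. \qquad\square$$

Call a bin, or its core, *bad* if it belongs to a terminal of a component in state $\alpha\gamma$. Let $Z$ consist of the items $s,a'_s,r_s$ for all terminals $s$. Among bins of feasible partitions, badness has two descriptions:

- **(i)** A bin is bad exactly when it contains some $r_s$ and no token.
- **(ii)** A bad bin contains three items of $Z$, and every other bin contains at most two.

Indeed, the bin of $s$ contains both $a'_s$ and $r_s$ exactly in state $\alpha\gamma$, and it has no tokens exactly when it contains $a'_s$. Every nonterminal bin has tokens. Among these, the bin of $z_i$ has at most two items of $Z$, and each other bin has at most one.

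## 4. Complexity results on CARP facets

A *ladder* consists of two disjoint paths of equal length, its *rails*, with corresponding nodes joined by *rungs*.

**Theorem 4.1.** *Fix $0<\varepsilon<1$ and one of the classes* (1)–(6). *With $K$ part of the input, deciding whether an inequality of that class induces a facet of $P_{\rm CARP}$ is strongly $\Theta_2^p$-complete. Hardness holds under all the following restrictions together:*

(a) *$G$ is a ladder and $S$ is the node set of one rail.*

(b) *The demands and capacity satisfy* (9).

(c) *Every vehicle services $14$ or $15$ edges in every feasible solution.*

(d) *A feasible partition and the value $Q_{\min}$ are supplied.*

**Proof:** Membership follows from Theorem 2.2. Given an input of IMPLICATIONS, construct the items of Section 3. Theorem 3.1 gives (b)–(d), with $Q_{\min}=14(M+16\Delta)$.

Take a sufficiently long ladder, with the depot on one rail and $S$ the other. Then $\delta(S)$ is minimal. Place the items on distinct edges so that the inner and crossing items are as in Table 1 and all other items are outer. The remaining edges are not required.

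*Table 1. Placement of the items.*

| Class | Crossing | Inner | A partition is tight exactly when |
|---|---|---|---|
| (1) | none | all $r_s$ and one token $f$ | $f\in B_p$, or $B_p$ has no inner item |
| (2) | one token $f$, with $H=\{f\}$ | all $r_s$ | $f\in B_p$, or $B_p$ has no inner item |
| (3) | $Z$ | all other items | $B_p$ is not bad |
| (4) | $Z$ | all other main items | $B_p$ is not bad |
| (5) | $Z$ | all other main items and $15$ special ballast items | no bin is bad, and the special items occupy exactly two bins |
| (6) | all tokens except three special ones | all $r_s$ | no bin is bad, and the special tokens occupy at most two bins |

We first justify the last column. For (1) and (2), it follows from the definition of $\eta$.

For (3)–(5), a bin with an inner item satisfies $|B\cap Z|+\eta(B)\ge2$. By (ii), equality holds exactly when the bin is not bad. In (3), there are no outer items, so the validity condition holds. In (4), the right-hand side is $2$ for a main bin and $0$ for a ballast bin. In (5), $K(S)=K_0+2$, and a ballast bin has $\eta=2$ if it contains a special item and $\eta=0$ otherwise.

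For (6), token counts are multiples of four, so $|\delta_R(S)|$ is odd. Every bin with tokens has a crossing item. By (i), $\eta(B)=2$ exactly for bad bins. Also, $\eta(B)=1$ exactly for bins with an odd number of special tokens. This gives the stated condition.

Let $\mathcal B$ be the set of all bins of feasible partitions. Let $\mathcal B'$ be the set of bins occurring as $B_p$ in tight partitions, where $p$ is arbitrary for (5) and (6). In every case, $\mathcal B'$ contains no bad bin. We need three further properties.

**(A)** *Every set of $14$ ballast items belongs to $\mathcal B'$.*

Only (5) needs checking. If the set contains a special item, put all remaining special items in one other bin. Otherwise put them in two other bins, which is possible since $K_1\ge3$.

**(B)** *Let $C_0$ be the core, in the empty circulation, of an internal node of a $\beta$-block. Every completion of $C_0$ by four tokens and by blanks belongs to $\mathcal B'$.*

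This core contains no item of $Z$, so the table gives the assertion. For (6), put the special tokens outside this bin together in one other bin.

**(C)** *Every core of a circulation that is not bad occurs in a member of $\mathcal B'$.*

First, it occurs in a circulation with no component in state $\alpha\gamma$. To see this, empty all other components. If its own component is in state $\alpha\gamma$, its node is not a terminal. For a node inside $\alpha$, change the state to $\alpha\zeta$ without changing the block. For any other node, change the state to $\emptyset$. In both cases the core is preserved.

For (1) and (2), put $f$ in this bin if it contains some $r_s$, as (i) permits. For (5) and (6), place the special items as the table requires. This proves (C).

Theorem 2.1 applies in every case. A member of $\mathcal B'$ with $\eta>0$ is given by (B), using $f$ in (1) and (2), and exactly one special token in (6).

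*Negative inputs.* Suppose that $U_i$ is solvable and $U'_i$ is not. The possible states of component $i$ are $\emptyset$, $\alpha\zeta$ and $\alpha\gamma$. In the first two, $c_i^1$ and $t_i$ share a bin. In the third, they lie in two different bad bins. Therefore
$$x_{c_i^1p}=x_{t_ip}$$
holds on $T$ but not on $P_{\rm GAP}$. This equation has no $\eta$-term, so it is not a combination of (8) and implicit equations of $P_{\rm GAP}$. The inequality does not induce a facet.

*Positive inputs.* Suppose that all the implications hold. We claim that, for $g\in\mathbf R^R$,
$$g(B)\text{ constant on }\mathcal B'\quad\Longrightarrow\quad g(B)\text{ constant on }\mathcal B. \tag{10}$$

Exchanging one item in the bins of (A) and (B) shows that $g$ is constant on the ballast items, on the tokens and on the blanks. So the value of a main bin depends only on its core. By (A) and (C), all bins that are not bad have a common value.

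If a bad bin occurs in component $i$, then $U_i$ is solvable, and hence so is $U'_i$. All six states can then occur. Write $g_\sigma$ for the value of the bin of this terminal in state $\sigma$. The terminal's bins in states $\alpha\gamma$ and $\beta\zeta$ together contain the same core items, with multiplicity, as those in states $\alpha\zeta$ and $\beta\gamma$. They therefore also contain the same numbers of tokens and blanks, and
$$g_{\alpha\gamma}+g_{\beta\zeta}=g_{\alpha\zeta}+g_{\beta\gamma}.$$
The bad bin has the common value too, which proves (10).

Now take an implicit equation of $T$,
$$\sum_{q\in I}g_q(B_q)+\sum_{q\in J}\mu_q\eta(B_q)=g_0. \tag{11}$$

Suppose first that $J=\{p\}$. Subtract a multiple of (8) to make $\mu_p=0$. For distinct $q,q'\ne p$, permuting bins shows that $g_q-g_{q'}$ has the same value on all bins other than $B_p$ of a tight partition. Every feasible partition becomes tight when any of its ballast bins is assigned to $p$. There are at least three such bins, so $g_q-g_{q'}$ has the same value on all bins of that partition. This value must be $(g_q-g_{q'})(R)/K$.

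Consequently, for any fixed $q\ne p$, the left side of (11) equals $(g_p-g_q)(B_p)$ plus a constant on all feasible partitions. By (10), equation (11) holds on all of $P_{\rm GAP}$.

Suppose next that $J=I$. Tightness is invariant under permutations of the bins. Hence, for distinct $q,q'$, the expression
$$(g_q-g_{q'})(B)+(\mu_q-\mu_{q'})\eta(B) \tag{12}$$
has the same value on all bins of a tight partition. Its sum over those bins is $(g_q-g_{q'})(R)+(\mu_q-\mu_{q'})a_0$. So (12) is constant on $\mathcal B'$.

Choose two special items $e_1,e_2$ and two nonspecial items $o_1,o_2$ of the same kind. By (A) for class (5), or (B) for class (6), there are four bins in $\mathcal B'$ that differ only in containing
$$\{e_1,e_2\},\quad\{o_1,o_2\},\quad\{e_1,o_2\},\quad\{o_1,e_2\}$$
and have no other special item. The incidence vectors of the first two have the same sum as those of the last two. Their values of $\eta$ are $2,0,2,2$ for (5), and $0,0,1,1$ for (6). Since (12) is constant, $\mu_q=\mu_{q'}$.

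By (10), each $g_q-g_{q'}$ is now constant on $\mathcal B$. Thus
$$\sum_qg_q(B_q)=g_1(R)+\sum_q(g_q-g_1)(B_q)$$
is constant on $P_{\rm GAP}$.

In both cases, (11) is a combination of (8) and an implicit equation of $P_{\rm GAP}$. By Theorem 2.1, the inequality induces a facet. □

**Corollary 4.2.** *Unless the polynomial hierarchy collapses, none of the classes* (1)–(6) *has a facet characterization that is a Boolean combination of a fixed number of NP conditions. This holds even under restrictions* (a)–(d).

**Proof:** Such a characterization would place $\Theta_2^p$ in a fixed level of the Boolean hierarchy. Since $\Theta_2^p$ contains that hierarchy, the hierarchy would collapse. By Kadin's theorem [10], so would the polynomial hierarchy. □

The conditions excluded in this way include bin packing tests and comparisons of $Q_{\min}$ with numbers computable in polynomial time.

Theorem 4.1 uses many vehicles. With large demands, two suffice.

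**Theorem 4.3.** *Fix $\varepsilon>0$. For $K=2$ and demands encoded in binary with $d_{\max}\le(1+\varepsilon)d_{\min}$, both of the following problems are $\Theta_2^p$-complete:*

(a) *deciding whether a connectivity constraint induces a facet of $P_{\rm CARP}$ on a ladder;*

(b) *deciding whether a valid inequality $x_p(Y)\ge1$ with $|Y|=4$ induces a facet of $P_{\rm GAP}$.*

**Proof:** It is $\Theta_2^p$-complete to decide whether a given node $v$ of a graph $\Gamma_0$ lies in some minimum vertex cover [9]. Equivalently, some maximum stable set must avoid $v$.

Add three isolated nodes $u,u',u''$, and then a node $v'$ adjacent to every other node except $v$. Call the resulting graph $\Gamma$, and let $n$ be its number of nodes. Its stable sets $L$ correspond bijectively to the binary solutions of
$$w_i+w_j+\sigma_{ij}=1\quad(ij\in E(\Gamma)),\qquad \sum_{l=0}^nz_l=1,\qquad\sum_jw_j=\sum_{l=0}^nlz_l,\qquad t=1.$$
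Write this system as $A\xi=b$.

Create a pair of items $\xi_j^0,\xi_j^1$ for each variable, and one more pair $f,f'$. Give each item a vector in two parts. The first part is the unit vector identifying its pair. The second is the column $A_j$ for $\xi_j^1$, the vector $A\mathbf1-2b$ for $f$, and zero for all other items.

The two sides of a partition have equal vector sums exactly when every pair is split and the superscripts on the side of $f$ solve $A\xi=b$. Encode the vectors in a base exceeding twice the sum of all their absolute entries. Add to each code a common integer that exceeds the sum of all absolute codes and is large enough to give the ratio $1+\varepsilon$. Put $Q=D_T/2$. The feasible partitions are then the pairs $B_L,R-B_L$ in either order, where $B_L$ contains $f$ and represents $L$.

For (a), make $f$ inner, make $w_u^1,w_v^1,z_2^1,t^1$ crossing, and make all other items outer. The tight choices of $B_p$ are $R-B_{\{u,v\}}$ and the sets $B_L$ with $L$ in
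$$\mathcal L_a=\{L:\ w_u+w_v+z_2\le1\}.$$
The points $B_L$ and their complements lie in two distinct parallel affine spaces of equal dimension, and $\eta(B_\emptyset)=1$. By Theorem 2.1, the constraint induces a facet exactly when the points $B_L$, $L\in\mathcal L_a$, affinely span all the points $B_L$.

For (b), take $Y=\{f,w_v^1,w_{v'}^1,z_1^1\}$, and let $s=w_v+w_{v'}+z_1\in\{0,1,2\}$. The value of $x_p(Y)$ is $1+s$ on $B_L$ and $3-s$ on its complement. So the inequality is valid, and the stable sets represented on its face are
$$\mathcal L_b=\{L:\ v,v'\notin L,\ |L|\ne1\}\cup\big\{\{v\},\{v'\},\{v,v'\}\big\}.$$
The polytope is centrally symmetric, and its center is not on the face. With the center as origin, the face is a facet exactly when its points have full linear rank. Complementation changes only the sign of a point, and all $B_L$ have the same nonzero $f$-coordinate. The condition is therefore that $\mathcal L_b$ affinely spans all the points $B_L$.

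If every maximum stable set of $\Gamma_0$ contains $v$, then every maximum stable set of $\Gamma$ contains $u$ and $v$ and has at least four nodes. Neither family contains such a set. The variable $z_l$ for the maximum size vanishes on both families, so neither spans.

Otherwise, $\Gamma$ has a maximum stable set avoiding $v$ and $v'$. Its subsets of size at least three, together with $\emptyset$, $\{v\}$ and $\{u',u''\}$, show that both families contain stable sets of every possible size.

Every affine function of $B_L$ has the form $g(L)+\varphi(|L|)$, with node weights $g$. Suppose that it vanishes on one of the families. For $\mathcal L_a$, the singletons show that all node weights are equal. For $\mathcal L_b$, the pairs within $\{u,u',u''\}$ and the pairs $\{j,u\}$, $j\in V(\Gamma_0)-\{v\}$, show this for all nodes except $v,v'$. The sets $\{v\},\{v'\},\{v,v'\}$ then extend it to these two.

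The function thus depends only on $|L|$, so it vanishes on every stable set. Both families span. Membership in $\Theta_2^p$ follows from Theorem 2.2. □

## 5. Spare capacity and fixed fleets

The factor $1-\varepsilon$ in (9) cannot be raised to $1$. The proof uses the edge transfers of [1].

**Theorem 5.1.** *Let $K\ge2$ and $Q\ge D_T/K+d_{\max}$.*

(a) *The dimension of $P_{\rm CARP}$ is $|R|(K-1)+|E|K$. Facet recognition belongs to $D^p$, and to NP for inequalities known to be valid.*

(b) *If $\delta(S)$ is minimal, the following inequalities induce facets:*

- (1), *if $d_f+d_{\max}\le Q\le d(E_R(V-S))$;*
- (2), *if $d(H)+d_{\max}\le Q\le d(E_R(V-S))$;*
- (3), *if $Q\le d(R-\delta_R(S))$.*

**Proof:** Put $m=d_{\max}$. We first show that any set $B$ with $Q-2m\le d(B)\le Q-m$ is a bin of a feasible partition. Place the other edges one at a time in the remaining $K-1$ bins. Just before an edge $e$ is placed, their total load is at most
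$$(K-1)(Q-m)+m-d_e\le(K-1)(Q-d_e),$$
so one of them can receive $e$.

(a) Fix $e\in R$ and distinct vehicles $p,q$. Starting from the empty set, add edges of $R-\{e\}$ to $B$ until its demand reaches $Q-2m$ or none remain. In either case $d(B)\le Q-m$, and there is a feasible partition with $B_p=B$ and $e\in B_q$. Moving $e$ to $p$ preserves feasibility. Thus $x_{ep}$ and $x_{eq}$ have equal coefficients in every implicit equation, which gives the dimension.

With the dimension known, the proof of Theorem 2.2 needs only one coNP condition for validity and one NP condition for the dimension of the face. Whether the face is the whole polyhedron is checked by linear algebra.

(b) Let $C$ be $\{f\}$, $H$ or $\emptyset$, respectively. Let $Y$ be the set of outer edges for (1) and (2), and the set of noncrossing required edges for (3).

For each $e\in R$, start from $C-\{e\}$ and add edges of $Y-\{e\}$ until the demand reaches $Q-2m$. The hypotheses give a set $B$ with $Q-2m\le d(B)\le Q-m$. Both $B$ and $B\cup\{e\}$ satisfy (8) as choices of $B_p$. This follows from the definition of $\eta$, together with validity in case (3).

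The transfer in (a) can therefore be made between tight partitions, for every $e$ and every $q\ne p$. These partitions span $P_{\rm GAP}$. Since $ax=a_0$ is not an implicit equation of $P_{\rm GAP}$, one of them has $\eta(B_p)>0$. Theorem 2.1 completes the proof. □

The instances constructed for (1)–(3) in Theorem 4.1 satisfy the size conditions in (b). Under these conditions, the inequalities always induce facets when the average unused capacity is at least $d_{\max}$. With any fixed smaller fraction of $d_{\max}$ as the guarantee, the question is $\Theta_2^p$-complete.

Finally, hardness requires either a growing fleet or large numbers.

**Theorem 5.2.** *For fixed $K$ and minimal $\delta(S)$, facet recognition for* (1)–(6) *takes time polynomial in the input size and $Q$.*

**Proof:** Process the required edges in order. For each vehicle, record its load, its demand on inner and crossing edges, its number of crossing edges, and its number of edges in $H$ or $\{f\}$. These data determine feasibility, tightness and all values of $\eta$. Dynamic programming therefore optimizes any linear function over $T$ or $P_{\rm GAP}$ within the stated time.

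The affine hull of a set of integer points of polynomial encoding length can be found with polynomially many linear optimizations [6]. We can thus test both the hypothesis and the criterion of Theorem 2.1.

It remains to treat the case in which the hypothesis fails. If $T$ is empty, so is the face. If $|\delta(S)|\ge2$, the face satisfies two independent equations $y_{eq}=0$ and is not a facet. If $T\ne\emptyset$ and $|\delta(S)|=1$, the path exchange in Theorem 2.1 is unnecessary, and its criterion still applies. □
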